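\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\av}{\mathrm{av}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\phragmen}{Phragm\'en}

\title{Exact Welfare and Representation Guarantees\\ of Concave Thiele Methods,\\ and New Bounds for Sequential Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The utilitarian and representation guarantees of a multiwinner rule measure how well it approximates Approval Voting and the Chamberlin--Courant rule in the worst case. Lackner and Skowron introduced these guarantees and estimated them for the standard rules. We determine both exactly, for every committee size $k$ and every Thiele method with non-increasing weights. The first is given by a short formula, which also holds for the sequential variant of the method. The second is obtained from an explicit $k\times k$ matrix game. For sequential Proportional Approval Voting, whose representation guarantee was known to lie between about $1/\log k$ and $1/2$, we prove that it is at least $3/7$ for all $k$ and below $0.493$ for large $k$. Finally, the utilitarian guarantee of \phragmen's sequential rule is asymptotically $\sqrt{2/k}$.
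\end{abstract}

\section{Introduction}

An approval-based multiwinner rule receives from each voter a set of acceptable candidates and elects a committee of $k$ of them. What makes a committee good depends on its purpose. A jury drawing up a shortlist wants the candidates with the most support. A city placing clinics wants as many residents as possible to have one within reach. These aims are known as \emph{individual excellence} and \emph{diversity}, and most applications call for some of each.

Lackner and Skowron~\cite{LS} proposed to compare rules by the fraction of each objective that they secure on every profile. For Proportional Approval Voting (PAV) they showed that the first fraction lies between about $1/\sqrt k$ and $2/\sqrt k$, and the second between $1/2$ and $k/(2k-1)$. They gave similar intervals for other rules. Many of these intervals overlap, and so they do not tell us which of two rules is better. For the representation guarantee of sequential PAV even the order of magnitude was left open. In this paper we replace the intervals for Thiele methods by exact values, and we sharpen those for the two main sequential rules.

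\subsection{Methodology}

The \emph{utilitarian guarantee} of a rule is the worst-case ratio between the number of approvals that a winning committee collects and the largest possible number. The \emph{representation guarantee} is the same ratio for the number of voters who approve some committee member. Our analysis rests on three arguments.

\paragraph{Utilitarian guarantees.} We compare each committee member separately with the most approved loser and cancel their common supporters. This loses nothing, and it applies equally to optimal and to sequential Thiele methods.

\paragraph{Representation under Thiele methods.} We exchange a random set of $j$ committee members, for all $j\le k$. The resulting $k$ inequalities turn out to describe the worst case completely.

\paragraph{Representation under sequential PAV.} We give every seat the same price and compare two ways of charging the voters. One pays for the elected committee, and the other for a competing committee.

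\subsection{Contribution}

Table~\ref{tab} compares our results with those of~\cite{LS}. We call a Thiele method \emph{concave} if its weights are non-increasing. All named Thiele methods in~\cite{LS} are concave.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|cc|cc}
\toprule
& \multicolumn{2}{c|}{utilitarian guarantee} & \multicolumn{2}{c}{representation guarantee}\\
& in \cite{LS} & here & in \cite{LS} & here\\
\midrule
PAV & $[\frac1{\sqrt k},\frac2{\sqrt k}]$ & exact, $\sim\frac2{\sqrt k}$ & $[\frac12,\frac k{2k-1}]$ & $\frac k{2k-1}$\\
SLAV & $[\frac1{\sqrt{2k}},\frac3{2\sqrt k}]$ & exact, $\sim\sqrt{2/k}$ & $[\frac35,\frac23]$ & exact, $\to0.645\ldots$\\
$p$-Geometric & $[\frac{\log_pk}k,\frac{2\log_pk}k]$ & exact, $\sim\frac{\log_pk}k$ & $[\frac{p-1}p,\frac p{p+1}]$ & exact\\
seq-PAV & $[\frac1{2\sqrt k},\frac2{\sqrt k}]$ & same as PAV & $[\frac1{\log k},\frac12]$ & $[\frac37,0.493]$\\
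seq-\phragmen & $[\frac1{5\sqrt k},\frac2{\sqrt k}]$ & $\sim\sqrt{2/k}$ & $[\frac12,\frac k{2k-1}]$ & $\frac k{2k-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees for large $k$ and fixed $p>1$. Most lower-order terms in the bounds of~\cite{LS} are omitted. ``Exact'' refers to Theorems~\ref{thm:util} and~\ref{thm:rep}, which hold for every $k$. For a recent improvement of the utilitarian bound for PAV, see Section~\ref{sec:related}.}\label{tab}
\end{table}

\begin{itemize}
\item We find the utilitarian guarantee of every concave Thiele method, and we show that its sequential variant has the same guarantee (Theorem~\ref{thm:util}).
\item We express the representation guarantee of every concave Thiele method through the value of a $k\times k$ matrix game (Theorem~\ref{thm:rep}). We solve the game for PAV, and asymptotically for Sainte-Lagu\"e Approval Voting (Theorem~\ref{thm:examples}).
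\item Sequential PAV has a representation guarantee of at least $3/7$, but for large $k$ it is strictly worse than that of PAV (Theorem~\ref{thm:seqpav}). This settles the order of magnitude left open in~\cite{LS}. We do not determine the exact constant.
\item The utilitarian guarantee of \phragmen's sequential rule is asymptotically smaller than that of sequential PAV by a factor of $\sqrt2$, while its representation guarantee equals that of PAV (Theorem~\ref{thm:phragmen}).
\item Among concave Thiele methods with a representation guarantee of at least $1/2$, PAV has an asymptotically optimal utilitarian guarantee (Theorem~\ref{thm:tradeoff}).
\end{itemize}

\subsection{Related Work}\label{sec:related}

Our starting point is~\cite{LS}. From there we take the comparison with the most approved loser and the profiles with one large party and many small ones. Exchange arguments for PAV go back to Aziz et al.~\cite{JR}.

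Skowron~\cite{S} estimated the utilitarian guarantees of a broad class of Thiele methods up to constant factors. He also showed that the proportionality degree of \phragmen's sequential rule is about half that of PAV. That factor underlies Theorem~\ref{thm:phragmen}, whose upper bound adapts his profile with rotating blocks of voters. For sequential PAV, he bounded the last marginal gain by solving linear programs for $k\le200$. Our lower bound for this rule is also a duality argument. It holds for all $k$, and it additionally exploits the voters represented in both of the committees being compared.

Elkind et al.~\cite{E} and Brill and Peters~\cite{BP} ask which guarantees are compatible with proportionality axioms. The latter obtain $2/\sqrt k-1/k$ and $3/4$ with suitably completed rules. Lemma~\ref{lem:trunc} isolates a step that also occurs in their proofs. Baychkov~\cite{B} proves a utilitarian guarantee of $2/\sqrt k-2/k$ for completions of a penalized version of PAV, and by the same comparison he improves the lower bound for PAV itself \cite[Corollary~22]{B}. We therefore do not claim the leading constant $2$ for PAV as new. Theorem~\ref{thm:util} contributes the exact value, arbitrary non-increasing weights, and the sequential rules.

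Exact coverage ratios are also known for equilibria of covering games~\cite{G,PM,RPM}, where each player chooses from her own family of sets. In an election any candidate may replace any other, which leads to different inequalities. Peters, Vaish, and Yadav~\cite{PVY} use symmetric profiles, related to those in our proof of Theorem~\ref{thm:rep}, to analyze the fractional Pareto efficiency of PAV.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the guarantees and two of the proofs. Section~\ref{sec:compromise} examines the tradeoff between the two guarantees, and Section~\ref{sec:concl} lists open questions. The remaining proofs are in the appendix.

\section{Basic Definitions and Multiwinner Voting Rules}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$. A profile consists of a set $N$ of voters, a set $C$ of at least $k$ candidates, and approval sets $A(i)\subseteq C$ for $i\in N$, not all empty. Let $N(c)$ be the set of supporters of candidate $c$, and let $N(W)=\bigcup_{c\in W}N(c)$. A committee is a set of $k$ candidates. Its AV-score and CC-score are
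\[
\score_\av(W)=\sum_{c\in W}|N(c)|\qquad\text{and}\qquad\score_\cc(W)=|N(W)|.
\]
In proofs, $W$ is a winning committee and $u_i=|A(i)\cap W|$. In constructions we specify groups of voters by their \emph{mass}; rational masses can be scaled to integers. A \emph{private group} of a candidate is a group that approves only that candidate.

\begin{description}
\item[Concave Thiele methods.] Given weights $1=w_1\ge w_2\ge\dots\ge0$, let $f(a)=w_1+\dots+w_a$. The method returns all committees maximizing the score $\sum_{i\in N}f(|A(i)\cap W|)$. PAV has $w_a=1/a$. Sainte-Lagu\"e Approval Voting (SLAV) has $w_a=1/(2a-1)$. The $p$-Geometric rule has $w_a=p^{1-a}$.

\item[Sequential Thiele methods.] Starting from the empty set, the rule adds $k$ times a candidate with the largest \emph{gain}, that is, the largest increase in score. The sequential variant of PAV is called seq-PAV.

\item[\phragmen's Sequential Rule (seq-\phragmen).] We use the formulation with money, which is equivalent to the one with loads~\cite{S}. Voters start with empty accounts and earn money at rate $1$. As soon as the supporters of an unelected candidate jointly hold $1$, this candidate is elected and their accounts are emptied. The rule stops after $k$ elections. If fewer than $k$ candidates have supporters, all of them are elected and the other seats are filled arbitrarily. Such a committee is optimal for both scores, so we ignore this case.
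\end{description}
Our results on sequential rules hold for every way of breaking ties.

\section{Worst-Case Guarantees of Multiwinner Rules}\label{sec:main}

\begin{definition}[\cite{LS}]
The \emph{utilitarian guarantee} $\kappa_\av(k)$ of a rule is the infimum of $\score_\av(W)/\max_O\score_\av(O)$ over all profiles and all winning committees $W$, where $O$ ranges over committees. The \emph{representation guarantee} $\kappa_\cc(k)$ is defined in the same way with $\score_\cc$.
\end{definition}

We begin with utilitarian guarantees. If no candidate outside $W$ has a supporter, then $W$ maximizes the AV-score. Otherwise we may truncate all approval counts at the count of the best loser.

\begin{lemma}\label{lem:trunc}
Let $c$ be a most approved candidate outside $W$, and suppose that $n_c=|N(c)|>0$. Define $R=\frac1{n_c}\sum_{d\in W}\min(|N(d)|,n_c)$. Then $\score_\av(W)\ge\frac Rk\,\score_\av(O)$ for every committee $O$.
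\end{lemma}

\begin{proof}
Let $x=\sum_{d\in W}\max(|N(d)|-n_c,0)$. Then $\score_\av(W)=x+Rn_c$. Every candidate with more than $n_c$ supporters is in $W$, so $\score_\av(O)\le x+kn_c$. The claim follows because $R\le k$.
\end{proof}

\begin{theorem}\label{thm:util}
The utilitarian guarantee of a concave Thiele method, and also of its sequential variant, equals
\[
\rho_k=\frac1k\,\min_{0\le j\le k}\bigl(j+(k-j)\,w_{j+1}\bigr).
\]
\end{theorem}

\begin{proof}
Let $c$ be as in Lemma~\ref{lem:trunc}. We claim that every $d\in W$ satisfies
\begin{equation}\label{eq:swap}
|N(d)\setminus N(c)|\ \ge\sum_{i\in N(c)\setminus N(d)}w_{u_i+1}.
\end{equation}
For the Thiele method, replacing $d$ by $c$ loses at most the left-hand side and gains the right-hand side, so \eqref{eq:swap} follows from optimality. For the sequential variant, consider the step in which $d$ was chosen over $c$. Common supporters contribute equally to the two gains. Each other supporter of $d$ contributes at most $1$, and each other supporter $i$ of $c$ contributes at least $w_{u_i+1}$. This again gives~\eqref{eq:swap}.

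By~\eqref{eq:swap}, and since all weights are at most $1$,
\[
\min(|N(d)|,n_c)\ \ge\ |N(c)\cap N(d)|+\sum_{i\in N(c)\setminus N(d)}w_{u_i+1}.
\]
Summing over $d\in W$ yields
\[
Rn_c\ \ge\sum_{i\in N(c)}\bigl(u_i+(k-u_i)w_{u_i+1}\bigr)\ \ge\ k\rho_kn_c,
\]
and Lemma~\ref{lem:trunc} gives the lower bound.

For the upper bound, fix $j$ and a rational $\beta>w_{j+1}$. A party of mass $1$ approves $k$ candidates, and each of $k-j$ further candidates has a private group of mass $\beta$. Both rules elect all the further candidates, since each is worth more than a $(j+1)$-st seat for the party. The ratio of AV-scores is thus at most $(j+(k-j)\beta)/k$. Now let $\beta\to w_{j+1}$.
\end{proof}

For PAV and seq-PAV, substituting $\ell=j+1$ gives
\[
k\rho_k=\min_{\ell\in[k+1]}\Bigl(\ell+\frac{k+1}\ell\Bigr)-2=2\sqrt{k+1}-2+O(k^{-1/2}).
\]
For SLAV we get $k\rho_k=\sqrt{2k}+O(1)$. For the $p$-Geometric rule with fixed $p>1$ we get $k\rho_k=\log_pk+O(1)$.

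We turn to representation. Mark $a$ out of $k$ items, delete $j$ of the $k$ items uniformly at random, and let $X$ be the number of marked items that remain. Define
\[
L(a,j)=f(a)-\E\Bigl[f(X)+\frac jk\,w_{X+1}\Bigr].
\]
This is the expected loss in score of a voter who approves $a$ members of $W$ and one member of a disjoint committee $O$, when $j$ random members of $W$ are replaced by $j$ random members of~$O$.

\begin{theorem}\label{thm:rep}
The representation guarantee of a concave Thiele method equals $1/(1+\theta_k)$, where
\[
\theta_k=\max_\pi\ \min_{j\in[k]}\ \frac kj\sum_{a=1}^k\pi_aL(a,j)
\]
and $\pi$ ranges over the probability distributions on $[k]$.
\end{theorem}

Thus the guarantee can be read off a linear program with $k+1$ variables. For two of the rules we can be more explicit.

\begin{theorem}\label{thm:examples}
The representation guarantee of PAV is $k/(2k-1)$. The representation guarantee of SLAV is at least $3/(5-2\xi)=0.645\ldots$ for every $k$ and converges to this number, where $\xi=0.175\ldots$ is the root of $\frac43\xi(1-\xi)=-\ln(1-\xi)$ in $(0,\frac14)$.
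\end{theorem}

Since PAV and seq-PAV have the same utilitarian guarantee, one might expect their representation guarantees to agree as well. They differ, though only by a small factor.

\begin{theorem}\label{thm:seqpav}
The representation guarantee of seq-PAV is at least $3/7$ for every $k$. It is less than $0.493$ for all sufficiently large $k$.
\end{theorem}

The lower bound uses three functions on $(0,1]$:
\[
F(y)=\lambda\sqrt y\,(1+8y^3),\qquad
G(y)=\int_0^yF(r)\,dr,\qquad
s(y)=\exp\Bigl(-\int_y^1(1-r)\frac{F'(r)}{F(r)}\,dr\Bigr).
\]
The constant $\lambda>0$ is chosen so that $\int_0^1\ln F(y)\,dy=0$. We need only the following properties, which are verified in the appendix.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] $s$ is an increasing bijection of $(0,1]$ onto itself, and $s(y)\ge y$.
\item[(b)] The function $Q=F/s$ satisfies $s(y)Q'(y)=yF'(y)$ and $\lim_{y\to0}Q(y)=1$.
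\item[(c)] $F'\ge1$.
\item[(d)] For every integer $u\ge1$, with $r_j=\frac{j+1}{u+1}$, we have $\displaystyle\sum_{j=1}^u\frac{G(r_j)}{jr_j}\le\frac43+\frac1{2u}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:seqpav}]
Let seq-PAV elect $c_1,\dots,c_k$ with gains $g_1\ge\dots\ge g_k$, and let $O$ be any committee. Put $\gamma=g_k$, which serves as the price of a seat. If $\gamma=0$, then every candidate with a supporter is elected and we are done. Otherwise define $y_1\le\dots\le y_k$ by $s(y_t)=\gamma/g_t$. Let
\[
j_i(t)=|A(i)\cap\{c_1,\dots,c_t\}|\qquad\text{and}\qquad
v_i(y)=|\{t:c_t\in A(i),\ y_t<y\}|.
\]
Since $g_t=\sum_{i\in N(c_t)}1/j_i(t)$, we have
\begin{equation}\label{eq:price}
\sum_{i\in N(c_t)}\frac{s(y_t)}{j_i(t)}=\gamma.
\end{equation}

\emph{Paying for $W$.} Let $0<y\le y_t$, and let $t'\le t$ be the first step with $y_{t'}\ge y$. In that step $c_t$ was available and each voter $i$ had $v_i(y)$ representatives. Hence
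\[
\sum_{i\in N(c_t)}\frac1{1+v_i(y)}\le g_{t'}\le\frac\gamma{s(y)}.
\]
Multiply by $yF'(y)$ and integrate over $(0,y_t]$. By Lemma~\ref{lem:calc}(b), the right-hand side becomes $\gamma Q(y_t)-\gamma$. By~\eqref{eq:price}, $\gamma Q(y_t)=\sum_{i\in N(c_t)}F(y_t)/j_i(t)$. Therefore
\[
\gamma\le\sum_{i\in N(c_t)}\Bigl(\frac{F(y_t)}{j_i(t)}-\int_0^{y_t}\frac{yF'(y)}{1+v_i(y)}\,dy\Bigr).
\]
We sum over $t$ and collect the terms of voter $i$ into a number $V_i$. This gives
\begin{equation}\label{eq:W}
k\gamma\le\sum_{i\in N(W)}V_i.
\end{equation}

Fix $i\in N(W)$. Let $u=u_i$, let $z_1\le\dots\le z_u$ be the values $y_t$ of her representatives, and let $r_j=(j+1)/(u+1)$. Exactly $u-v_i(y)$ of the $z_j$ are at least $y$, and
\[
\frac{u-v_i(y)}{1+v_i(y)}=\sum_{j=v_i(y)+1}^u\frac{u+1}{j(j+1)}=\sum_{j:\,z_j\ge y}\frac1{jr_j}.
\]
Using this and integrating by parts,
\[
V_i=\sum_{j=1}^u\frac1{jr_j}\Bigl(r_jF(z_j)-\int_0^{z_j}yF'(y)\,dy\Bigr)
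=\sum_{j=1}^u\frac{G(z_j)+(r_j-z_j)F(z_j)}{jr_j}.
\]
As $G''=F'\ge1$, each numerator is at most $G(r_j)-(r_j-z_j)^2/2$. By Lemma~\ref{lem:calc}(d),
\begin{equation}\label{eq:V}
V_i\le\frac43+\frac1{2u}-\sum_{j=1}^u\frac{(r_j-z_j)^2}{2jr_j}.
\end{equation}

\emph{Paying for $O$.} For each $c_t\in O\cap W$, charge each supporter $i$ the amount $s(y_t)/j_i(t)$. These charges sum to $\gamma$ by~\eqref{eq:price}. For each $o\in O\setminus W$, charge each supporter $i$ the amount $1/(u_i+1)$. These charges sum to at most $\gamma$, because $o$ was available in the last step. Let $P_i$ be the total charge of voter $i$. Together with~\eqref{eq:W} we obtain
\begin{equation}\label{eq:O}
\sum_{i\in N(O)}P_i\le k\gamma\le\sum_{i\in N(W)}V_i.
\end{equation}

\emph{Comparing the payments.} If $i\in N(O)\setminus N(W)$, then $P_i\ge1$. If $i\in N(W)\setminus N(O)$, then $V_i\le7/3$ by~\eqref{eq:V}. We claim that $V_i-P_i\le4/3$ for $i\in N(O)\cap N(W)$. If $i$ approves a member of $O\setminus W$, this follows from~\eqref{eq:V} and $P_i\ge\frac1{u+1}\ge\frac1{2u}$. Otherwise, for some $j$, her $j$-th representative belongs to $O$. Then $P_i\ge s(z_j)/j\ge z_j/j$, so
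\[
P_i+\frac{(r_j-z_j)^2}{2jr_j}\ \ge\ \frac{r_j^2+z_j^2}{2jr_j}\ \ge\ \frac{j+1}{2j(u+1)}\ \ge\ \frac1{2u},
\]
and \eqref{eq:V} again proves the claim. Now~\eqref{eq:O} gives
\[
|N(O)\setminus N(W)|\le\tfrac43|N(O)\cap N(W)|+\tfrac73|N(W)\setminus N(O)|.
\]
Adding $|N(O)\cap N(W)|$ to both sides yields $|N(O)|\le\frac73|N(W)|$.
\end{proof}

For seq-\phragmen{} the situation is reversed: it matches PAV in representation and falls behind in utilitarian welfare.

\begin{theorem}\label{thm:phragmen}
The utilitarian guarantee of seq-\phragmen{} satisfies
\[
\frac{\sqrt{2k+5}-3}k\ \le\ \kappa_\av(k)\ \le\ \frac{\sqrt{2k}+O(k^{1/4}\log k)}k,
\]
where the upper bound is for $k\to\infty$. Its representation guarantee is $k/(2k-1)$.
\end{theorem}

\section{Thiele Methods as a Compromise?}\label{sec:compromise}

By splitting the seats between the two objectives, one can keep both guarantees bounded away from zero~\cite{LS}. No concave Thiele method can do this, even if its weights depend on $k$.

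\begin{theorem}\label{thm:tradeoff}
Let $\theta>0$. Every concave Thiele method with $\kappa_\cc(k)\ge1/(1+\theta)$ satisfies
\[
\kappa_\av(k)\le2\sqrt{\theta/k}+1/k.
\]
If $\theta\ge1$, then the weights $w_a=\min(1,\theta/a)$ give $\kappa_\cc(k)\ge1/(1+\theta)$ and $\kappa_\av(k)\ge2\sqrt{\theta/k}-(\theta+1)/k$.
\end{theorem}

\begin{proof}
Let $Y$ be a Bernoulli variable with mean $j/k$, independent of $X$. Then $L(a,j)=f(a)-\E f(X+Y)$ and $\E[X+Y]=a-(a-1)j/k$. Concavity gives $f(t)\le f(a)+w_a(t-a)$ for all integers $t\ge0$. Hence
\begin{equation}\label{eq:L}
\tfrac kj\,L(a,j)\ge(a-1)w_a\ge0.
\end{equation}
By Theorem~\ref{thm:rep}, the assumption means $\theta_k\le\theta$, so $(a-1)w_a\le\theta$ for all $a\in[k]$. Let $j=\lceil\sqrt{\theta k}\rceil$. If $j<k$, then Theorem~\ref{thm:util} gives $k\kappa_\av(k)\le j+k\theta/j\le2\sqrt{\theta k}+1$. If $j\ge k$, then $k\kappa_\av(k)\le j$, which also suffices.

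For the stated weights, $kL(a,1)\le aw_a\le\theta$, and so $\theta_k\le\theta$. Each term $j+(k-j)w_{j+1}$ equals either $k$ or $(j+1)+\theta\frac{k+1}{j+1}-\theta-1$. Both are at least $2\sqrt{\theta k}-\theta-1$.
\end{proof}

For $\theta=1$ these are the weights of PAV. So no concave Thiele method that represents voters as well as PAV has an asymptotically better utilitarian guarantee.

\section{Conclusions and Directions for Future Research}\label{sec:concl}

Both guarantees of concave Thiele methods are now known exactly. The new bounds also separate the two standard sequential rules. For large committees, seq-PAV has the better utilitarian guarantee and seq-\phragmen{} has the better representation guarantee, while PAV attains both of these values.

The main remaining gap is the interval $[3/7,0.493]$ for seq-PAV. We have not optimized either the function $F$ or the profile behind the upper bound. More generally, is there an analogue of Theorem~\ref{thm:rep} for sequential Thiele methods? Finally, Theorem~\ref{thm:tradeoff} leaves open which weights are best when a representation guarantee above $1/2$ is required.

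\appendix
\section{Proof Details from Section~\ref{sec:main}}

\subsection*{Theorem~\ref{thm:rep}}

\begin{proof}[Proof of the lower bound]
Let $W$ be winning, let $O$ be any committee, and fix $j\in[k]$. Choose $\varphi$ uniformly among the bijections $W\to O$ that fix $W\cap O$ pointwise. Independently, choose a uniformly random $j$-element set $J\subseteq W$. The sets $W\setminus J$ and $\varphi(J)$ are disjoint, so their union $W'$ is a committee. We bound the expected loss in score of a voter $i$ when $W$ is replaced by $W'$. Write $a=u_i$ and $X=|A(i)\cap(W\setminus J)|$.

A voter outside $N(W)\cup N(O)$ loses nothing. A voter in $N(O)\setminus N(W)$ has expected loss at most $-j/k$. A voter in $N(W)\setminus N(O)$ has expected loss at most $f(a)-\E f(X)\le L(a,j)+j/k$.

Now let $i\in N(W)\cap N(O)$. Fix $o\in A(i)\cap O$, taking $o\in W$ if possible. Let $d=\varphi^{-1}(o)$, and let $Y$ be the indicator of $d\in J$. Then $|A(i)\cap W'|\ge X+Y$ and $\E Y=j/k$. Let $q$ be the probability that $d\in A(i)$. If $o\in W$, then $q=1$. Otherwise $A(i)\cap W\subseteq W\setminus O$ and $d$ is uniform on $W\setminus O$. In both cases $q\ge a/k$. Since $d$ is independent of $J$,
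\[
\E[Y\mid X]=q\,\frac{a-X}a+(1-q)\,\frac{j-a+X}{k-a},
\]
where the second term is absent if $a=k$. Because $q\ge a/k$, this is non-increasing in $X$. So is $w_{X+1}$, and two non-increasing functions of one random variable have non-negative covariance. Consequently
\[
\E f(X+Y)=\E f(X)+\E[Yw_{X+1}]\ge\E f(X)+\tfrac jk\,\E w_{X+1},
\]
and the expected loss of $i$ is at most $L(a,j)$.

As $W$ is optimal, the total expected loss is non-negative. Therefore
\[
0\le\sum_{i\in N(W)}L(u_i,j)+\frac jk\bigl(|N(W)|-|N(O)|\bigr).
\]
Let $\pi$ be the distribution of $u_i$ over $N(W)$. Then $|N(O)|/|N(W)|\le1+\frac kj\sum_a\pi_aL(a,j)$ for every $j$, and hence $|N(O)|\le(1+\theta_k)|N(W)|$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Take a rational distribution $\pi$ and a rational $\theta$ with $0\le\theta\le\min_j\frac kj\sum_a\pi_aL(a,j)$. By~\eqref{eq:L} and continuity, such pairs exist with $\theta$ arbitrarily close to $\theta_k$. Let $C$ be the union of two disjoint committees $W$ and $O$. For each $a$, spread mass $\pi_a$ evenly over the ballots consisting of $a$ members of $W$ and one member of $O$. Spread a further mass $\theta$ evenly over the ballots $\{o\}$ with $o\in O$.

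By symmetry, the score of any committee with $j\ge1$ members of $O$ exceeds the score of $W$ by $\theta j/k-\sum_a\pi_aL(a,j)\le0$. Thus $W$ is winning. It represents mass $1$, whereas $O$ represents mass $1+\theta$.
\end{proof}

\subsection*{Theorem~\ref{thm:examples}}

\begin{proof}[Proof for PAV]
For every $a\in[k]$ we have $kL(a,1)=1-\frac1k-\frac{1-a/k}{a+1}\le1-\frac1k$. Conversely, for every $j\in[k]$,
\[
\frac kjL(k,j)=\frac kj\sum_{\ell=k-j+2}^k\frac1\ell+\frac{k-j}{j(k-j+1)}\ \ge\ 1-\frac1{j(k-j+1)}\ \ge\ 1-\frac1k.
\]
Thus $\theta_k=1-1/k$.
\end{proof}

\begin{proof}[Proof for SLAV]
Let $\psi(x)=-\frac{\ln(1-x)}{2x}=\sum_{n\ge0}\frac{x^n}{2(n+1)}$, with $\psi(0)=\frac12$ and $\psi(1)=\infty$. This function is increasing and convex. It therefore meets $\frac23(1-x)$ at exactly one point $\xi$, and $0<\xi<\frac14$. Let $\theta^*=\psi(\xi)=\frac23(1-\xi)$. We show that $\theta_k\le\theta^*$ and $\liminf\theta_k\ge\theta^*$.

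For a binomial variable $Z$ with parameters $a$ and $1-t$, put
\[
D_a(t)=f(a)-\E f(Z),\qquad I_a(t)=\E w_{Z+1}=\int_0^1\bigl(t+(1-t)z^2\bigr)^a\,dz.
\]
An optimal $\pi$ satisfies $\theta_kj/k\le\sum_a\pi_aL(a,j)$ for $j=0,\dots,k$. Average this over a binomial $j$ with parameters $k$ and $\xi$. Then $X$ becomes binomial with parameters $a$ and $1-\xi$. Moreover, $\E[w_{X+1}\mid j]$ is non-decreasing in $j$, so $\E[\frac jkw_{X+1}]\ge\xi I_a(\xi)$. To prove $\theta_k\le\theta^*$, it thus suffices to show that
\begin{equation}\label{eq:slav}
D_a(\xi)-\xi I_a(\xi)\le\xi\theta^*\qquad\text{for all }a\ge1.
\end{equation}
For $a=1$ this holds with equality, as $D_1(\xi)=\xi$ and $I_1(\xi)=(1+2\xi)/3$.

Integration by parts and differentiation under the integral give, respectively,
\[
(2a+1)I_a=1+2atI_{a-1}\qquad\text{and}\qquad(1-t)I_a'=a(I_{a-1}-I_a).
\]
It follows that $D_a'=aI_{a-1}=I_a'+\frac{1-I_a}{2(1-t)}$. Integrate this over $[0,\xi]$, using $I_a(t)\ge I_a(0)=\frac1{2a+1}$ and $\int_0^\xi\frac{dt}{2(1-t)}=\xi\theta^*$. With $K_a=(2a+1)I_a(\xi)$ we obtain
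\[
D_a(\xi)-\xi I_a(\xi)\le\xi\theta^*-\frac{1+\xi\theta^*-(1-\xi)K_a}{2a+1}.
\]
We have $K_1=1+2\xi$ and $K_a=1+\frac{2a}{2a-1}\xi K_{a-1}$. As $\xi<\frac14$, induction gives $K_a\le1+\frac43\xi(1+2\xi)\le1+2\xi$ for $a\ge2$. The numerator above is then at least $\frac\xi3(1-2\xi)(1-4\xi)>0$, which proves~\eqref{eq:slav}.

For the other direction, choose $q\in(0,1)$ with $\frac23q=(1-q)\psi'(\xi)$. The convex function $\frac23q(1-x)+(1-q)\psi(x)$ then has its minimum $\theta^*$ at $\xi$. Let $\pi_1=q$ and $\pi_k=1-q$, and let $j=j(k)$ be a minimizing index for this $\pi$. We have
\[
\frac kjL(1,j)=\frac23\Bigl(1-\frac jk\Bigr),\qquad
\frac kjL(k,j)\ge\frac1j\sum_{\ell=k-j+1}^k\frac k{2\ell}-w_{k-j+1}.
\]
Along any subsequence on which $j/k$ converges to some $x\in[0,1]$, the right-hand sides tend to $\frac23(1-x)$ and $\psi(x)$. Hence $\liminf\theta_k\ge\theta^*$.
\end{proof}

\subsection*{Theorem~\ref{thm:seqpav}}

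\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Elementary integration gives
\[
\int_0^1\ln(1+8y^3)\,dy=\tfrac94\ln3+\tfrac{\sqrt3}4\pi-3=0.8322\ldots
\]
Hence $\ln\lambda=\frac12-0.8322\ldots$, and $0.71<\lambda<0.72$.

(a) We have $F'(r)/F(r)=\frac1{2r}+\frac{24r^2}{1+8r^3}$. So $s$ is continuous and strictly increasing, with $s(1)=1$ and $s(y)\to0$ as $y\to0$. By the AM--GM inequality, $1+4r^3+4r^3\ge3\sqrt[3]{16}\,r^2\ge7.5r^2$. With $x=1-y$ this gives
\[
-\ln s(y)\le\tfrac12(-\ln y-x)+1.6x^2.
\]
It remains to check that $x-\ln(1-x)\ge3.2x^2$ for $0<x<1$. The left-hand side divided by $x^2$ is at least $\frac2x+\frac12+\frac x3+\frac{x^2}4+\frac{x^3}5$. This expression is decreasing on $(0,1]$ and exceeds $3.2$ at $x=1$.

(b) We have $Q'/Q=F'/F-s'/s=yF'/F$, which is the first identity. Further,
\[
\int_0^1\frac{yF'(y)}{F(y)}\,dy=\ln F(1)-\int_0^1\ln F(y)\,dy=\ln Q(1),
\]
so $\ln Q(y)\to0$ as $y\to0$.

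(c) By the AM--GM inequality for six terms,
\[
\frac{F'(y)}\lambda=5\cdot\frac1{10\sqrt y}+28y^{5/2}\ge6\Bigl(\frac{28}{10^5}\Bigr)^{1/6}>\frac32.
\]

(d) Let $M=u+1$ and $S_M(b)=\sum_{\ell=2}^M\frac{(\ell/M)^b}{\ell-1}$. Since $G(r)/r=\lambda(\frac23r^{1/2}+\frac{16}9r^{7/2})$, the sum in question is at most
\[
U_M=0.48\,S_M(\tfrac12)+1.28\,S_M(\tfrac72).
\]
Direct evaluation gives $U_2=1.76$, $U_3<1.582$, and $U_4<1.481$. These are below the required values $\frac{11}6$, $\frac{19}{12}$, and $\frac32$.

For larger $M$ we use two estimates. First, $S_M(\frac12)\le2-\frac2M$. This holds for $M=2$, and by induction
\[
S_M(\tfrac12)=\sqrt{1-\tfrac1M}\,S_{M-1}(\tfrac12)+\tfrac1{M-1}
\le\bigl(1-\tfrac1{2M}\bigr)\bigl(2-\tfrac2{M-1}\bigr)+\tfrac1{M-1}=2-\tfrac2M.
\]
Second, $S_M(\frac72)\le\frac27+\frac1{M-1}$ for $M\ge5$. This is equivalent to $\sum_{\ell=2}^{M-1}\frac{\ell^{7/2}}{\ell-1}\le\frac27M^{7/2}$. For $M=5$ the two sides are $77.3\ldots$ and $79.8\ldots$, and for $\ell\ge5$,
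\[
\tfrac27\bigl((\ell+1)^{7/2}-\ell^{7/2}\bigr)\ge\ell^{5/2}\Bigl(1+\frac5{4\ell}\Bigr)\ge\frac{\ell^{7/2}}{\ell-1}.
\]
So for $M\ge5$ we get
\[
U_M-\frac1{2(M-1)}\le1.326+\frac{0.96-0.18M}{M(M-1)}\le1.329<\frac43.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
We build $17$ layers of candidates, each of which partitions the same population. For $j\le16$ let $a_j=(j+1)\ln(1+1/j)$, and let $S=1+a_1+\dots+a_{16}$. Then
\[
S-1=17\ln17-\ln(16!)>17.49.
\]
Fix a small $\varepsilon>0$ and let $k$ be large. Layer $j$ has $t_j$ candidates, where $t_j=\lfloor(1-(17-j)\varepsilon)a_jk/S\rfloor$ for $j\le16$, and $t_{17}=k-t_1-\dots-t_{16}\ge k/S$.

The population is the cube $[0,1]^{17}$, with volume as mass. Each candidate of layer $j$ is approved by the voters whose $j$-th coordinate lies in a certain interval. In layer $17$ these intervals partition $[0,1]$ into parts of equal length $\mu_{17}=1/t_{17}$. In layer $j\le16$ their endpoints are
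\[
x_h=(j+1)\Bigl(1-\bigl(\tfrac j{j+1}\bigr)^{h/t_j}\Bigr),\qquad h=0,\dots,t_j.
\]
Let $\mu_j=x_1$ be the length of the first interval. The lengths within the layer are strictly decreasing, and
\[
x_{h+1}-x_h=\mu_j\Bigl(1-\frac{x_h}{j+1}\Bigr).
\]
As $k\to\infty$, we have $k\mu_j\to S/(1-(17-j)\varepsilon)$ for $j\le16$, while $k\mu_{17}\le S$. Thus $\mu_1>\dots>\mu_{17}$ for large $k$. Finally, add $k-t_{17}$ extra candidates, each with a private group of mass $\beta=(1-\varepsilon)\mu_{17}/17$.

We claim that seq-PAV elects the layers in order. Suppose that it has elected the layers before $j\le16$ and the first $h<t_j$ candidates of layer $j$. A voter in the cube has $j$ representatives if her $j$-th coordinate is below $x_h$, and $j-1$ otherwise. Her average contribution to a gain is
\[
\omega=\frac{x_h}{j+1}+\frac{1-x_h}j=\frac1j\Bigl(1-\frac{x_h}{j+1}\Bigr)\ge\frac1{17}.
\]
The next candidate of layer $j$ has gain $(x_{h+1}-x_h)/j=\mu_j\omega$, and the other remaining candidates of that layer have less. By independence of the coordinates, a candidate of a layer $j'>j$ has gain at most $\mu_{j'}\omega<\mu_j\omega$. An extra candidate has gain $\beta<\mu_j\omega$. Once the first $16$ layers are elected, every remaining candidate of layer $17$ has gain $\mu_{17}/17>\beta$. This proves the claim.

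The elected committee represents mass $1$. Layer $17$ together with the extra candidates represents mass
\[
1+(k-t_{17})\beta=1+(1-\varepsilon)\,\frac{k/t_{17}-1}{17}.
\]
As $k\to\infty$ and then $\varepsilon\to0$, this tends to $1+(S-1)/17>2.0288>1/0.493$. There are finitely many distinct ballots, and all comparisons that we used are strict. We may therefore perturb the masses to rational numbers and obtain a finite profile.
\end{proof}

\subsection*{Theorem~\ref{thm:phragmen}}

Let $T$ be the time of the $k$-th election. Up to time $T$, the supporters of a candidate outside $W$ never hold more than $1$ in total.

\begin{proof}[Proof of the utilitarian guarantee]
Let $c$, $n_c$, and $R$ be as in Lemma~\ref{lem:trunc}, and put $z=n_cT$. The account of voter $i$ is emptied $u_i$ times, which divides $[0,T]$ into $u_i+1$ intervals. By convexity, the integral of her balance over $[0,T]$ is at least $T^2/(2(u_i+1))$. The sum of these integrals over $N(c)$ is at most $T$, so $\sum_{i\in N(c)}\frac1{u_i+1}\le\frac2T$. The inequality between the harmonic and arithmetic means now gives
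\[
\sum_{d\in W}|N(d)\cap N(c)|=\sum_{i\in N(c)}u_i\ge n_c\Bigl(\frac z2-1\Bigr).
\]
Let $D=\{d\in W:|N(d)|\le n_c\}$. By the definition of $R$, we have $|D|\ge k-R$. The voters in $N(c)$ spend at most $z$, so the others pay at least $k-R-z$ for members of $D$. No single payment exceeds $T$, and hence
\[
\sum_{d\in D}|N(d)\setminus N(c)|\ge\frac{k-R-z}T=n_c\,\frac{k-R-z}z.
\]
Each $d\in W$ contributes at most $\min(|N(d)|,n_c)$ to the two left-hand sides together. Thus $R\ge\frac z2-2+\frac{k-R}z$, which rearranges to
\[
R\ge\frac{z+1}2+\frac{k+5/2}{z+1}-3\ge\sqrt{2k+5}-3.
\]
Lemma~\ref{lem:trunc} gives the lower bound.

For the upper bound, let $q=\lceil k^{1/4}\rceil$, $\delta=2/(q+2)$, and $H=\lceil\sqrt{2k}/\delta\rceil$. For large $k$ we have $H<k$. A party of mass $1$ approves $k$ candidates of its own and is divided into $q$ equal blocks. For $h\in[H]$, a candidate $d_h$ is approved by block $h\bmod q$ and by a private group of mass $(1-b_h)/(h\delta)$, where $b_h=\min(h,q)\delta/q<1$. Each of $k-H$ further candidates has a private group of mass $1/((H+1)\delta)$.

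We claim that $d_h$ is elected at time $h\delta$, and that the further candidates take the remaining seats at time $(H+1)\delta$. Suppose that the first $h-1$ elections are as claimed, where $h\le H+1$. From then until time $h\delta$, the individual balances in the blocks are at most $\delta,2\delta,\dots,q\delta$, in some order. The party holds at most $(q+1)\delta/2<1$ and cannot elect its own candidates. For $h\le h'\le H$, the block supporting $d_{h'}$ holds at most $b_{h'}$, with equality at time $h\delta$ if $h'=h$. The private group of $d_{h'}$ reaches $1-b_{h'}$ exactly at time $h'\delta$. The claim follows by induction.

The elected committee has AV-score at most
\[
\frac Hq+\frac{1+\ln H}\delta+\frac k{(H+1)\delta}\ \le\ \sqrt{k/2}+O(k^{1/4}\log k)+\sqrt{k/2},
\]
whereas the party's own candidates have AV-score $k$.
\end{proof}

\begin{proof}[Proof of the representation guarantee]
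The voters in $N(W)$ spend $k$ in total, so $1/T\le|N(W)|/k$. Let $O$ be any committee. Voters outside $N(W)$ hold $T$ each at the end, so each member of $O\setminus W$ has at most $1/T$ supporters among them. If $O$ meets $W$, then
\[
|N(O)|\le|N(W)|+\frac{k-1}T\le\frac{2k-1}k\,|N(W)|.
\]
If $O$ is disjoint from $W$, consider time $T$, just before the last election. The voters in $N(O)$ hold at most $k$ and have spent at most $k-1$. Thus $|N(O)|\,T\le2k-1$, which gives the same bound.

The matching profile is essentially that of~\cite{LS}. A party of mass $1$ approves $k$ candidates, and each of $k-1$ further candidates has a private group of mass $\beta<1/k$. The party wins all seats by time $k$. The ratio of CC-scores is $1/(1+(k-1)\beta)$, which tends to $k/(2k-1)$ as $\beta\to1/k$.
\end{proof}

\end{document}
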